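# Soft quasi-Newton in games: Logarithmic regret without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn independently in a convex game can keep their regret logarithmic in the number of rounds $T$, provided that their losses have Lipschitz gradients. For losses that are merely Lipschitz, the standard guarantee under subgradient feedback is the adversarial $O(\sqrt T)$. We show that smoothness is unnecessary. If every player applies an optimistic soft quasi-Newton method to its own secant pairs, a player with $n$ variables has regret $O(n\log T)$ in every Lipschitz convex game. The players observe one subgradient per round and never communicate. An entropic version of the method has regret $O(\sqrt n\log T)$, which is optimal up to the logarithm for $T\ge n$. Both methods retain sublinear regret against arbitrary opponents. In unconstrained two-player zero-sum games, sharing a few scalars per iteration gives linear convergence at a rate that depends only on the dimension.

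**Keywords:** quasi-Newton methods; nonsmooth convex games; regret; secant condition

## 1. Introduction

The perturbations that an optimization algorithm faces often come from other decision makers. In a game, the gradient observed by one player changes when that player moves, and also when anyone else does. Performance is then measured by regret, the excess loss over the best fixed decision in hindsight. Small regret for all players means that play approaches a coarse correlated equilibrium, or a saddle point in the two-player zero-sum case.

Against an adversary, regret of order $\sqrt T$ is unavoidable. Players who all use suitable learning rules can do much better. This was shown for zero-sum matrix games in [2, 3] and for general finite games in [4, 5]. Farina et al. [6] obtained $O(\log T)$ regret in general convex games with Lipschitz gradients; see [7] for later refinements. These results rely on small changes of strategy causing small changes of gradient.

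That property fails for losses built from maxima, absolute values or exact penalties. The related gradient-variation bounds of online learning [8] also need smoothness, and their dimension-free form cannot hold without it [9]. Implicit methods avoid the assumption by accessing the whole loss function [10]. MetaGrad [11] has logarithmic regret on a fixed nonsmooth loss, but a player's loss is not fixed. We know of no earlier $o(\sqrt T)$ regret guarantee for general Lipschitz convex games under subgradient feedback.

A variable metric is a natural response to abrupt changes of gradient. However, quasi-Newton methods for minimax problems [12, 13] approximate a joint Jacobian and assume smoothness. An individual player cannot simply use BFGS, because the opponents can give its secant pairs curvature of either sign. Irwin and Haber [14] made BFGS more tolerant of noise by penalizing the secant condition. Berglund, Zhang and Johansson [1] then derived the soft quasi-Newton (soft QN) update, which stays positive definite for every pair. It has since been scaled to neural networks [15]. As noted in [1], the guarantees proved there are no better than those of first-order methods.

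In this paper, we use soft QN to remove smoothness from fast learning in games. The main observation is that a subgradient difference, however large, is controlled in the direction of the comparator by linearization errors and changes of function values. The linearization errors can be charged to the slack in the convexity inequality. For $G$-Lipschitz losses on a joint strategy set of diameter $D$, we obtain the following bounds for a player with $n$ variables.

| Method | Regret |
|---|---|
| Online subgradient descent | $O(GD\sqrt T)$ |
| Optimistic soft QN (Theorem 4.5) | $O(GD\,n\log T)$ |
| Entropic version (Theorem 4.5) | $O(GD\sqrt n\log T)$ |
| Any method, worst case (Proposition 4.6) | $\Omega(GD\sqrt{\min\{n,T\}})$ |

The same observation shows that a block-diagonal metric suffices for linear convergence in zero-sum games (Theorem 4.7).

## 2. Preliminaries: regret and the soft QN update

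Norms without a subscript are Euclidean, and $\|z\|_B^2=z^\top Bz$. The letter $C$ denotes absolute constants. We write $\Lambda=\log(T+2)>1$.

We first consider a single player with a compact convex set $X\subset\mathbb R^n$ of diameter $D_X>0$. In round $k$, it chooses $x_k\in X$ and observes only a subgradient $g_k$ of its loss $\ell_k$ at $x_k$. The losses may depend on the play in any way.

**Assumption 1.** Each $\ell_k$ is convex and $G$-Lipschitz on $X$, and $\|g_k\|\le G$. The player knows $X$ and $G$.

Define the regret, the movement and the variation of the losses by
$$\mathrm{Reg}_T(u)=\sum_{k=1}^T\big(\ell_k(x_k)-\ell_k(u)\big),\qquad P_T=\sum_{k=2}^T\|x_k-x_{k-1}\|^2,\qquad V_T=\sum_{k=2}^T\omega_k^2,$$
where $\omega_k=\max_X(\ell_k-\ell_{k-1})-\min_X(\ell_k-\ell_{k-1})$. Let $\mathrm{Reg}_T=\max_{u\in X}\mathrm{Reg}_T(u)$. Note that $V_T$ involves no derivatives and is not observed by the player.

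Given $H=B^{-1}\succ0$, any pair $(s,y)$ and a penalty $\alpha>0$, the soft QN update of [1] can be written as
$$M=H+\alpha ss^\top,\qquad \gamma=\tfrac12+\sqrt{\tfrac14+\alpha y^\top My},\qquad H_+=M-\frac{\alpha}{\gamma^2}Myy^\top M. \tag{1}$$

**Lemma 2.1.** *The matrix $B_+=H_+^{-1}$ is positive definite, and*
$$B_+\preceq B+\alpha yy^\top,\qquad H_+\preceq(1+\alpha\|s\|_B^2)H,\qquad \frac{\det B_+}{\det B}=\frac{\gamma}{1+\alpha\|s\|_B^2},$$
$$\alpha\|y\|_{H_+}^2=\gamma-1,\qquad \gamma^2\ge1+\alpha\|y\|_H^2 .$$

*Proof.* We have $\gamma\ge1$ and $\gamma^2-\gamma=\alpha y^\top My$. This gives the last claim, and also
$$\alpha y^\top H_+y=\gamma^2-\gamma-(\gamma-1)^2=\gamma-1 .$$
Since $1+(\alpha/\gamma)y^\top My=\gamma$, the Sherman–Morrison formula gives $B_+=M^{-1}+(\alpha/\gamma)yy^\top$. The other claims follow from the matrix determinant lemma and $H\preceq M\preceq(1+\alpha\|s\|_B^2)H$. ∎

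## 3. The optimistic soft QN method

### 3.1. A lifted problem and the algorithm

Working in the affine hull of $X$, we may assume that $X$ has nonempty interior. We translate $X$ to contain the origin, divide the variables by $2D_X$, and divide the losses by $2GD_X$. Algorithms 1 and 2 and their analysis use these units, so that
$$0\in X,\qquad \operatorname{diam}X=\tfrac12,\qquad G=1,\qquad |\mathrm{Reg}_T(u)|\le T/2,\qquad V_T\le T. \tag{2}$$

We add a scale variable $\lambda$. Let $N=n+1$ and
$$W=\{\lambda(x,1):x\in X,\ 0<\lambda\le1\}\subset\mathbb R^N .$$
This set is convex. An iterate $w_k=\lambda_k(x_k,1)$ prescribes the decision $x_k$. The lifted subgradients and their differences are
$$a_k=(g_k,\,-g_k^\top x_k),\qquad y_k=a_k-a_{k-1},\qquad a_0=y_0=0.$$
They satisfy $a_k^\top w_k=0$, $\|a_k\|^2\le5/4$ and $\|y_k\|^2\le5$.

We use the second-order cone barrier and its Bregman divergence,
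$$F(v,\lambda)=-\log(\lambda^2-\|v\|^2),\qquad \mathcal D(w',w)=F(w')-F(w)-\nabla F(w)^\top(w'-w).$$

**Lemma 3.1.** *For $w=\lambda(x,1)$ and $w'=\lambda'(x',1)$ in $W$,*
$$\nabla^2F(w)\succeq\frac{I}{2\lambda^2},\qquad \mathcal D(w',w)\ge\tfrac14\|w'-w\|^2,\qquad \mathcal D(w',w)\ge\tfrac{12}{25}\|x'-x\|^2 .$$

*Proof.* The eigenvalues of $\nabla^2F(v,\lambda)$ are among $2/(\lambda\pm\|v\|)^2$ and $2/(\lambda^2-\|v\|^2)$. This proves the first claim. The second follows because $\lambda\le1$ on $W$.

For the third, put $t=\frac{\lambda'(1-x^\top x')}{\lambda(1-\|x\|^2)}$ and $h=x'-x$. Then $\mathcal D(w',w)=F(w')-F(w)+2(t-1)$. Using $t-1\ge\log t$ and then $\log z\ge1-1/z$, we get
$$\mathcal D(w',w)\ge\log\frac{(1-x^\top x')^2}{(1-\|x\|^2)(1-\|x'\|^2)}\ge\frac{(1-\|x\|^2)\|h\|^2+(x^\top h)^2}{(1-x^\top x')^2}\ge\tfrac{12}{25}\|h\|^2. \qquad ∎$$

**Algorithm 1 (optimistic soft QN).** Set $\eta=1/4$, $\alpha=1/8$, $\nu=4N$, $B_0=I$ and $w_0=w_1=(0,1)$. For $k=1,2,\dots$:

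1. Play $x_k$, observe $g_k$, and form $y_k$ and $s_k=w_k-w_{k-1}$.
2. Obtain $H_k=B_k^{-1}$ from $H_{k-1}$ by (1) with the pair $(s_k,y_k)$.
3. With $\Delta_k(w,w')=\frac12\|w-w'\|_{B_k}^2+\nu\mathcal D(w,w')$, set
$$w_{k+1}=\arg\min_{w\in W}\ \eta(a_k+y_k)^\top w+\Delta_k(w,w_k).$$

The minimizer is unique by strict convexity. It exists because $W\cup\{0\}$ is compact and $F\to\infty$ at the origin. The step-size and penalty are constant, and no eigenvalue safeguard is imposed on $B_k$.

### 3.2. What a secant pair measures

On a nonsmooth loss, $y_k$ can have length of order one however short the step is. The next lemma replaces the missing Lipschitz bound on $y_k$.

**Lemma 3.2.** *Let $w_k=\lambda_k(x_k,1)$ be any sequence in $W$, and let $w=\lambda(u,1)\in W$. Put $d_0=0$ and*
$$d_k=\ell_k(u)-\ell_k(x_k)-g_k^\top(u-x_k)\in[0,1].$$
*With sums over $1\le k\le T$,*
$$\sum a_k^\top(w_k-w)=\lambda\,\mathrm{Reg}_T(u)+\lambda\sum d_k, \tag{3}$$
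$$y_k^\top(w_k-w)=\lambda(d_k-d_{k-1})+b_k,\qquad\text{where}\quad \sum b_k^2\le\tfrac12+6P_T+4\lambda^2V_T. \tag{4}$$

*Proof.* Convexity gives $d_k\ge0$, and (2) gives $d_k\le1$. Put $r_k=\ell_k(x_k)-\ell_k(u)$ and $r_0=0$. Then $-a_k^\top w=\lambda(r_k+d_k)$ for all $k\ge0$. Summing proves (3). Taking differences proves the identity in (4), with
$$b_k=\lambda(r_k-r_{k-1})+y_k^\top w_k .$$
We have $|b_1|\le1/2$. For $k\ge2$,
$$r_k-r_{k-1}=\ell_k(x_k)-\ell_k(x_{k-1})+(\ell_k-\ell_{k-1})(x_{k-1})-(\ell_k-\ell_{k-1})(u),$$
so $|r_k-r_{k-1}|\le\|x_k-x_{k-1}\|+\omega_k$. Also,
$$|y_k^\top w_k|=\lambda_k|g_{k-1}^\top(x_k-x_{k-1})|\le\|x_k-x_{k-1}\| .$$
Hence $b_k^2\le6\|x_k-x_{k-1}\|^2+4\lambda^2\omega_k^2$. ∎

Changing the metric costs a multiple of $(y_k^\top(w_k-w))^2$. By (4), the part of this cost caused by nonsmoothness involves only the errors $d_k$. By (3), the same errors are subtracted when we pass from linearized regret to true regret.

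### 3.3. A softer penalty

Charging a quadratic cost to $d_k$ limits how quickly the metric may change, and this produces the factor $n$ in our bound for Algorithm 1. To obtain $\sqrt n$, we use the Huber penalty
$$\psi(t)=\begin{cases}t^2,&|t|\le1/4,\\ |t|/2-1/16,&|t|>1/4.\end{cases}$$
It is convex and $\frac12$-Lipschitz, and $0\le\psi(t)\le t^2$. The accumulated penalties are now stored in a log-concave density instead of a matrix.

**Algorithm 2 (entropic version).** Set $\eta=\sqrt N$ and $\nu=C_0N$, where the absolute constant $C_0$ is fixed in Section 4.2. Let $p_0\propto e^{-\nu F}$ on $W$. For $k=1,2,\dots$:

1. Let $q_k(w)\propto p_{k-1}(w)e^{-\eta a_{k-1}^\top w}$, and let $w_k=\lambda_k(x_k,1)$ be its mean.
2. Play $x_k$, observe $g_k$, and put $\zeta_k(w)=\eta\,y_k^\top(w_k-w)$.
3. Set $p_k\propto q_k\,e^{\zeta_k-\psi(\zeta_k)}$.

Algorithm 1 needs one matrix update and one convex program per round. Algorithm 2 needs the mean of a log-concave density. We use it to determine the achievable regret and make no claim about its running time.

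### 3.4. Comparison with earlier methods

Several ingredients are borrowed. Lifting to a cone with a logarithmic regularizer is the device of [6], and the direction $a_k+y_k$ is that of optimistic and reflected methods [3, 16]. Determinant potentials and continuous exponential weights appear in [17], and their relationship is explained in [20].

The closest online result is due to Chen, Luo and Wei [18]. Extending [11], they bound linearized regret by gradient prediction errors measured in the direction of the comparator. Yan, Zhao and Zhou [19] exploit negative linearization errors for smooth losses. What we add is Lemma 3.2, which needs no smoothness, together with a dimension-free bound on movement and the optimal dependence of regret on dimension.

## 4. Convergence

We show that each method moves little against any losses, and has small regret when the losses vary little. In a game, the first property of the opponents supplies the hypothesis of the second.

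### 4.1. Bounding the regret and movement of optimistic soft QN

**Theorem 4.1.** *Under Assumption 1, Algorithm 1 satisfies, for every $T\ge1$,*
$$P_T\le CD_X^2\Lambda,\qquad \mathrm{Reg}_T\le C\big(nGD_X\Lambda+\sqrt{n\Lambda V_T}\big).$$

*Proof.* Use the units (2). Fix $w=\lambda(u,1)$ with $u\in X$ and $1/(T+2)\le\lambda\le1$, and put $e_k=w_k-w$. The optimality condition for $w_k$ gives
$$\eta(a_{k-1}+y_{k-1})^\top e_k\le\Delta_{k-1}(w,w_{k-1})-\Delta_{k-1}(w,w_k)-\Delta_{k-1}(w_k,w_{k-1}).$$
For $k=1$, both sides vanish. We also have
$$(a_{k-1}+y_{k-1})^\top e_k=a_k^\top e_k-y_k^\top e_k+y_{k-1}^\top e_{k-1}+y_{k-1}^\top s_k,$$
and Lemma 2.1 gives $\Delta_k(w,w_k)\le\Delta_{k-1}(w,w_k)+\frac\alpha2(y_k^\top e_k)^2$. Summing over $1\le k\le T$ yields
$$\begin{aligned}\eta\sum a_k^\top e_k\le{}&\Delta_0(w,w_0)+\frac\alpha2\sum(y_k^\top e_k)^2+\big[\eta y_T^\top e_T-\Delta_T(w,w_T)\big]\\&+\sum\big[-\eta y_{k-1}^\top s_k-\Delta_{k-1}(w_k,w_{k-1})\big].\end{aligned}\tag{5}$$

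Let $\gamma_k$ be the value of $\gamma$ in update $k$. For $w',w''\in W$, Young's inequality with Lemmas 2.1 and 3.1 gives the two bounds
$$\eta|y_k^\top(w'-w'')|\le\tfrac12(\gamma_k-1)+\tfrac14\|w'-w''\|_{B_k}^2,$$
$$\eta|y_k^\top(w'-w'')|\le\frac{2\eta^2\|y_k\|^2}{\nu}+\frac\nu8\|w'-w''\|^2\le\tfrac12+\frac\nu2\mathcal D(w',w'').$$
Since $\frac12\min\{\gamma-1,1\}\le\log\gamma$ for $\gamma\ge1$, it follows that
$$\eta|y_k^\top(w'-w'')|\le\log\gamma_k+\tfrac12\Delta_k(w',w'').$$
The bracketed terms in (5) therefore total at most
$$\sum\log\gamma_k-\tfrac14\sum\|s_k\|_{B_{k-1}}^2-\tfrac{24}{25}NP_T .$$
By Lemma 2.1,
$$\sum\log\gamma_k\le\log\det B_T+\tfrac18\sum\|s_k\|_{B_{k-1}}^2,$$
and $\operatorname{tr}B_T\le N+5T/8$ implies $\log\det B_T\le N\Lambda$. Thus the bracketed terms total at most $N\Lambda-\frac{24}{25}NP_T$.

Since $d_k\in[0,1]$, we have $\sum(d_k-d_{k-1})^2\le2\sum d_k$. Equation (4) then gives
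$$\frac\alpha2\sum(y_k^\top e_k)^2\le\frac\lambda4\sum d_k+\tfrac1{16}+\tfrac34P_T+\tfrac12\lambda^2V_T .$$
Finally, $\mathcal D(w,w_0)=F(w)+2(\lambda-1)\le2\Lambda+\log\frac43$, so
$$\Delta_0(w,w_0)\le\tfrac12+4N\big(2\Lambda+\log\tfrac43\big).$$

Insert these estimates and (3) into (5). The terms $\frac\lambda4\sum d_k$ cancel. Using $N\ge2$, we obtain
$$\frac\lambda4\mathrm{Reg}_T(u)+\frac N2P_T\le11N\Lambda+\tfrac12\lambda^2V_T .$$
Taking $\lambda=1/(T+2)$ and using (2) gives $P_T\le23\Lambda$. The choice $\lambda=\min\{1,\sqrt{N\Lambda/V_T}\}$ is admissible because $V_T\le T$, and gives
$$\mathrm{Reg}_T(u)\le44N\Lambda+46\sqrt{N\Lambda V_T}.$$
Restoring the units completes the proof. ∎

### 4.2. Bounding the regret and movement of the entropic version

We use two published facts.

* **The Brascamp–Lieb inequality [21].** Let $p\propto e^{-A-U}$ be a density on a bounded convex domain, where $A$ is $C^2$ with $\nabla^2A\succ0$ and $U$ is convex. Then $\mathrm{Cov}_p\preceq\mathbb E_p[(\nabla^2A)^{-1}]$.
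* **Log-concave tails [22, Section 5].** Affine images of log-concave random vectors are log-concave. A centered log-concave variable $Z$ of variance $\sigma^2$ satisfies $\Pr(|Z|>t\sigma)\le e^{1-t}$ for $t>1$.

For a density $p$ on $W$, write its mean as $w(p)=\lambda(p)(x(p),1)$.

**Lemma 4.2.** *Let $p\propto e^{-\nu F-U}$ on $W$, with $U$ convex and $\nu\ge4$. Then $\mathrm{Cov}_p\preceq4\lambda(p)^2I/\nu$, and every density $q$ on $W$ satisfies*
$$\mathrm{KL}(q\|p)\ge\frac\nu{40}\|x(q)-x(p)\|^2 .$$

*Proof.* The Brascamp–Lieb inequality and Lemma 3.1 give $\mathrm{Cov}_p\preceq2\mathbb E_p[\lambda^2]I/\nu$. The last diagonal entry shows that $\mathbb E_p[\lambda^2]\le2\lambda(p)^2$, which proves the first claim.

Write $\bar\lambda=\lambda(p)$ and $r=\frac2{\sqrt5}\|x(q)-x(p)\|\le1$. The linear map $(v,\lambda)\mapsto v-\lambda x(q)$ has norm at most $\sqrt5/2$. It sends $w(q)$ to zero and $w(p)$ to $\bar\lambda(x(p)-x(q))$. Hence some unit vector $\theta$ satisfies $\theta^\top(w(q)-w(p))\ge\bar\lambda r$.

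The first claim applies to every tilted density $p^t\propto p\,e^{t\theta^\top w}$. Therefore
$$\frac{d}{dt}\lambda(p^t)=\mathrm{Cov}_{p^t}(\lambda,\theta^\top w)\le4\lambda(p^t)^2/\nu .$$
It follows that $\lambda(p^t)\le2\bar\lambda$ for $0\le t\le\nu/(8\bar\lambda)$.

Let $\Gamma(t)=\log\mathbb E_pe^{t\theta^\top(w-w(p))}$. Then $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma''\le16\bar\lambda^2/\nu$ on this interval. Since $\mathrm{KL}(q\|p^t)\ge0$,
$$\mathrm{KL}(q\|p)\ge t\bar\lambda r-\Gamma(t)\ge t\bar\lambda r-8\bar\lambda^2t^2/\nu .$$
The choice $t=\nu r/(16\bar\lambda)$ gives $\nu r^2/32$, as required. ∎

**Lemma 4.3.** *There is an absolute constant $\sigma_0>0$ such that every centered log-concave variable $Z$ of variance $\sigma^2\le\sigma_0^2$ satisfies $\log\mathbb Ee^{Z-\psi(Z)}\le-\sigma^2/4$.*

*Proof.* Near zero, $e^{t-\psi(t)}=1+t-t^2/2+O(|t|^3)$, and everywhere $e^{t-\psi(t)}\le e^{|t|}$. Hence
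$$e^{t-\psi(t)}\le1+t-t^2/2+C|t|^3e^{|t|}\qquad\text{for all }t .$$
For $\sigma\le1/2$, the tail bound gives $\mathbb E[|Z|^3e^{|Z|}]\le C\sigma^3$. Thus $\mathbb Ee^{Z-\psi(Z)}\le1-\sigma^2/2+C\sigma^3$, which is at most $1-\sigma^2/4$ for small $\sigma$. ∎

In Algorithm 2, we take $C_0=\max\{2240,\,20/\sigma_0^2\}$.

**Theorem 4.4.** *Under Assumption 1, Algorithm 2 satisfies, for every $T\ge1$,*
$$P_T\le CD_X^2\Lambda,\qquad \mathrm{Reg}_T\le C\big(\sqrt n\,GD_X\Lambda+\sqrt{n\Lambda V_T}\big).$$

*Proof.* Use the units (2), and define
$$U_k(w)=\sum_{j=1}^k\big[\eta a_j^\top w+\psi(\zeta_j(w))\big],\qquad Z_k=\mathbb E_{p_0}e^{-U_k}.$$
The function $U_k$ is convex and $p_k=p_0e^{-U_k}/Z_k$. Hence Lemma 4.2 applies to every $p_k$ and $q_k$. We estimate $Z_T$ from both sides.

*Upper bound.* Since $a_k^\top w_k=0$, we have $-\eta a_k^\top w=\eta a_{k-1}^\top(w_k-w)+\zeta_k(w)$. Consequently
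$$\frac{Z_k}{Z_{k-1}}=\mathbb E_{p_{k-1}}\big[e^{\eta a_{k-1}^\top(w_k-w)}\big]\cdot m_k,\qquad m_k=\mathbb E_{q_k}e^{\zeta_k-\psi(\zeta_k)} .$$
Because $w_k$ is the mean of $q_k$, the first factor equals $e^{-\mathrm{KL}(q_k\|p_{k-1})}$.

Under $q_k$, the variable $\zeta_k$ is centered and log-concave. Its variance satisfies $\sigma_k^2\le4\eta^2\|y_k\|^2/\nu\le\sigma_0^2$. Lemma 4.3 gives $\log m_k\le-\sigma_k^2/4$. Moreover,
$$\mathrm{KL}(q_k\|p_k)=\mathbb E_{q_k}\psi(\zeta_k)+\log m_k\le\sigma_k^2 .$$
By Lemma 4.2 and the triangle inequality through $x(p_k)$,
$$\|x_{k+1}-x_k\|^2\le\frac{80}\nu\big[\mathrm{KL}(q_{k+1}\|p_k)+\mathrm{KL}(q_k\|p_k)\big].$$
Combining these estimates,
$$\log Z_T\le-\frac14\sum_{k=1}^T\big[\mathrm{KL}(q_k\|p_{k-1})+\mathrm{KL}(q_k\|p_k)\big]\le-\frac{\nu}{320}P_T\le-7NP_T. \tag{6}$$

*Lower bound.* Let $\delta=1/(T+2)$, and fix $w=\lambda(u,1)$ with $u\in X$ and $\delta\le\lambda\le1$. The set $W'=(1-\delta)w+\delta W$ lies in $W$ and has relative volume $e^{-N\Lambda}$. Its points have last coordinate at least $\delta/2$, so $F\le4\Lambda$ on $W'$. Since $F\ge0$ on $W$, we get $p_0(W')\ge e^{-(N+4\nu)\Lambda}$.

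The function $U_T$ is $\sqrt5\,\eta T$-Lipschitz and $\operatorname{diam}W\le\sqrt5/2$. Thus $U_T\le U_T(w)+3N$ on $W'$, and
$$\log Z_T\ge-U_T(w)-5\nu\Lambda. \tag{7}$$

By (4) and the properties of $\psi$,
$$\psi(\zeta_k(w))\le\frac{\eta\lambda}2|d_k-d_{k-1}|+Nb_k^2 .$$
The first terms sum to at most $\eta\lambda\sum d_k$, which cancels against (3). Therefore
$$-U_T(w)\ge\eta\lambda\,\mathrm{Reg}_T(u)-N\big(\tfrac12+6P_T+4\lambda^2V_T\big).$$
Together with (6) and (7), this gives
$$\frac{\lambda}{\sqrt N}\mathrm{Reg}_T(u)+P_T\le6C_0\Lambda+4\lambda^2V_T .$$
Take $\lambda=\delta$ and use (2) to bound $P_T$. Take $\lambda=\min\{1,\sqrt{\Lambda/V_T}\}$ to bound the regret. Restoring the units completes the proof. ∎

### 4.3. Convergence guarantees in games

Consider finitely many players. Player $i$ has a compact convex set $X_i\subset\mathbb R^{n_i}$ of diameter $D_i$ and a loss $f_i(x^i,x^{-i})$. The joint strategy set has diameter $D=(\sum_iD_i^2)^{1/2}$. The players move simultaneously, and player $i$ faces $\ell_k=f_i(\cdot,x_k^{-i})$.

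**Assumption 2.** Each $f_i$ is convex in $x^i$ and $G_i$-Lipschitz on the joint strategy set. Player $i$ knows $X_i$ and $G_i$. In each round it observes one subgradient of $f_i(\cdot,x_k^{-i})$ at $x_k^i$, of norm at most $G_i$.

No monotonicity or other relation between the losses is assumed.

**Theorem 4.5.** *Under Assumption 2, let each player use either Algorithm 1 or Algorithm 2. For every $T\ge1$, the regret of player $i$ satisfies*
$$\mathrm{Reg}^i_T\le\begin{cases}C\,G_i\,(n_iD_i+\sqrt{n_i}\,D)\log(T+2)&\text{with Algorithm 1},\\[2pt] C\,G_i\sqrt{n_i}\,D\log(T+2)&\text{with Algorithm 2}.\end{cases}$$
*The empirical distribution of play is a coarse correlated equilibrium with error at most $\max_i\mathrm{Reg}_T^i/T$. In a two-player zero-sum game, the averaged strategies have duality gap at most $(\mathrm{Reg}^1_T+\mathrm{Reg}^2_T)/T$.*

*Proof.* The movement bounds of Theorems 4.1 and 4.4 hold for all loss sequences, so $P_T^j\le CD_j^2\Lambda$ for every player $j$. For player $i$, Lipschitz continuity gives $\omega_k\le2G_i\|x_k^{-i}-x_{k-1}^{-i}\|$. Hence
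$$V_T^i\le4G_i^2\sum_{j\ne i}P_T^j\le CG_i^2D^2\Lambda .$$
Substitution into Theorems 4.1 and 4.4 proves the regret bounds.

Under the empirical distribution, the largest expected gain of player $i$ from a fixed deviation is $\mathrm{Reg}^i_T/T$. This is the equilibrium claim. The zero-sum claim follows by adding the two regrets and applying Jensen's inequality. ∎

The dependence on dimension cannot be removed. This follows from a classical construction of Nemirovski and Yudin [23], which we include for completeness.

**Proposition 4.6.** *For every possibly randomized method and all $n,T\ge1$, there is a one-player game satisfying Assumption 2 in which*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac14GD\sqrt{\min\{n,T\}} .$$

*Proof.* Let $X$ be the unit ball, let $m=\min\{n,T\}$, and let $\ell(x)=\max_{j\le m}\varsigma_jx^{(j)}$ with independent uniform signs $\varsigma_j$. Then $G=1$, $D=2$ and $\min_X\ell=-1/\sqrt m$. The oracle returns the gradient of the maximizing piece with the smallest index.

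In round $k$, expose the hidden signs in order of decreasing $|x_k^{(j)}|$, breaking ties by increasing index. Stop at the first success, meaning $\varsigma_jx_k^{(j)}\ge0$, or when no hidden signs remain. The exposed signs determine the oracle's answer. Thus the others remain independent and uniform, and each exposure succeeds with conditional probability at least $1/2$.

All $m$ signs are exposed within $T$ rounds, and successes occur in distinct rounds. A round with a success has $\ell(x_k)\ge0$ and contributes at least $1/\sqrt m$ to the regret. The other rounds contribute nonnegative amounts. The expected regret is therefore at least $\sqrt m/2$, and some fixed choice of signs attains this bound. ∎

For $T\ge n$, Theorem 4.5 and Proposition 4.6 determine the worst-case regret as $GD\sqrt n$, up to one factor $\log(T+2)$.

**Remark 1.** Against arbitrary opponents, $V_T\le4G^2D_X^2T$. Both methods then have regret $O(GD_X\sqrt{nT\Lambda})$ plus their logarithmic term, with no change of parameters.

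**Remark 2.** The bounded gradient errors studied in [1] are also covered. A subgradient with error $\xi_k$, where $\|\xi_k\|\le e_g\le G_i$, is exact for the loss $\ell_k(x)+\xi_k^\top x$. Run the methods with $2G_i$ in place of $G_i$. The movement bounds are unchanged, $\omega_k$ increases by at most $2e_gD_i$, and the two regrets differ by at most $e_gD_iT$. Theorem 4.5 therefore holds with the additional term $e_gD_i(T+C\sqrt{n_iT\Lambda})$.

### 4.4. Linear convergence in zero-sum games

Let $f:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ be convex-concave, with a saddle point $x_\star$ satisfying $\|x_0-x_\star\|\le\rho_0$. Put $f_1=f$, $f_2=-f$ and $n=n_1+n_2$. Let $g(x)=(g^1,g^2)$ collect the players' subgradients. In the next method, each player keeps its own metric and the players exchange only norms.

**Algorithm 3.** Set $x=x_0$, $\rho=\rho_0$, $H=\operatorname{diag}(H^1,H^2)=I$ and $\tau=1/(2000n)$. Repeat the steps below. Return the first evaluation point whose subgradient $\tilde g$ satisfies $2\rho\|\tilde g\|_H\le\varepsilon\|\tilde g\|$.

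1. Compute $g=g(x)$, $s=-\tau\rho Hg/\|g\|_H$, $g'=g(x+s)$ and $y=g'-g$.
2. If $\|y\|_H\le\|g\|_H/2$, set $x_+=x-\tau\rho Hg'/\|g\|_H$ and $\rho_+^2=(1-\frac34\tau^2)\rho^2$, and keep $H$.
3. Otherwise, let $\mu=\max\{\|g\|_H,\|g'\|_H\}$. Set $x_+=x-\tau\rho H(g+g')/\mu$ and $\rho_+^2=(1+7\tau^2)\rho^2$. Update each $H^i$ by (1), with the pair $(s^i/\rho,\,y^i/\mu)$ and penalty $\tau/5$.

Step 2 is an extragradient step [25]. Step 3 dilates along a subgradient difference, as in Shor's r-algorithm [24]. The volume argument below follows the ellipsoid method [23].

**Theorem 4.7.** *For $0<\varepsilon\le\rho_0$, Algorithm 3 stops within $Cn^2\log(2\rho_0/\varepsilon)$ iterations. Its output $x$ satisfies $g(x)^\top(x-x_\star)\le\varepsilon\|g(x)\|$.*

*Proof.* Convexity and the saddle-point property show that
$$d^i(x):=g^i(x)^\top(x^i-x_\star^i)-\big(f_i(x)-f_i(x_\star)\big)\ge0,\qquad d^1(x)+d^2(x)=g(x)^\top(x-x_\star). \tag{8}$$
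Write $B=H^{-1}$, $x'=x+s$, $e=x-x_\star$, $e'=x'-x_\star$ and $e_+=x_+-x_\star$. We first prove the invariant $\|e\|_B\le\rho$. Since $\|s\|_B=\tau\rho$, it implies the claim about the output.

In Step 2, put $h=\tau\rho/\|g\|_H$. From $g'^\top e'\ge0$ we get $g'^\top e\ge h\,g'^\top Hg$. Hence
$$\|e_+\|_B^2\le\|e\|_B^2+h^2(\|y\|_H^2-\|g\|_H^2)\le\rho_+^2 .$$

In Step 3, rescale the variables and $f$ so that $\rho=\mu=1$. Let $S=g^\top e+g'^\top e'\in[0,2+\tau]$. Expanding the square gives
$$\|e_+\|_B^2\le1-2\tau S+6\tau^2 .$$
By convexity and concavity, $f(x')-f(x)\le(g'^1)^\top s^1-(g^2)^\top s^2\le2\tau$. Exchanging $x$ and $x'$ gives $|f(x')-f(x)|\le2\tau$.

Now use (8), together with $\|x_+-x\|_B\le2\tau$ and $\|x_+-x'\|_B\le3\tau$. For each player,
$$|(y^i)^\top e_+^i|\le|d^i(x')-d^i(x)|+|f(x')-f(x)|+5\tau\le S+7\tau .$$
This is the counterpart of (4). Lemma 2.1 then yields
$$\|e_+\|_{B_+}^2\le1-2\tau S+6\tau^2+\tfrac{2\tau}5(S+7\tau)^2\le1+7\tau^2 ,$$
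which proves the invariant.

In the same units, Step 3 has $\|y\|_H\ge1/3$. By Lemma 2.1, it increases $\log\det B$ by at least
$$\tfrac12\log(1+\tau/45)-\tau^3/5\ge\tau/125=16n\tau^2,$$
and multiplies $\|H\|$ by at most $1+\tau^3/5$.

Return to the original units, and suppose that Steps 2 and 3 have been performed $K_2$ and $K_3$ times. Failure of the stopping test gives $\|y/\mu\|\le4\rho/\varepsilon$. Each Step 3 therefore adds at most $16\tau\rho^2/(5\varepsilon^2)$ to $\operatorname{tr}B$. The arithmetic–geometric mean inequality and a geometric sum give
$$ne^{16\tau^2K_3}\le\operatorname{tr}B\le n+1000\,n(\rho_0/\varepsilon)^2e^{7\tau^2K_3}.$$
Thus $K_3\le C\tau^{-2}\log(2\rho_0/\varepsilon)$. If the next stopping test also fails, then
$$\varepsilon^2<4\rho^2\|H\|\le4\rho_0^2\exp\big(8\tau^2K_3-\tfrac34\tau^2K_2\big),$$
which gives a bound of the same form on $K_2$. ∎

Suppose that $f$ is $m$-strongly convex-concave and $\|g(x)\|\le G+L\|x-x_\star\|$. The output then satisfies $m\|x-x_\star\|^2\le\varepsilon(G+L\|x-x_\star\|)$. The constants $m$, $G$ and $L$ thus enter the cost of reaching a given distance only through a logarithm. Centralized cutting-plane methods have a better dependence on $n$. The point of Theorem 4.7 is that no cross-player block of the metric is needed.

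## 5. Conclusion

We have shown that logarithmic regret in convex games does not require smooth losses. It suffices for each player to observe its own subgradients and adapt a metric to their differences. The soft QN update achieves this with a constant penalty and no eigenvalue safeguards, and its entropic version attains the optimal regret up to one logarithmic factor.

Two questions remain open. We do not know whether that factor can be removed, or whether the $\sqrt n$ dependence can be attained by a method that stores only a matrix.
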